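# Tight sample sizes for the probabilistic smallest enclosing ball with black-box solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic smallest enclosing ball problem asks for a center in $\mathbb R^d$ that minimizes the expected maximum distance to independent random points. Feldman, Munteanu and Sohler sample non-empty realizations and pass them to an arbitrary solver of accuracy $\Theta(\varepsilon)$. They show that $O(d\varepsilon^{-2}\log\frac1\varepsilon)$ realizations yield a $(1+\varepsilon)$-approximation. We prove that, for a small fixed failure probability, the optimal number is $\Theta(\varepsilon^{-2}+d/\sqrt\varepsilon)$. So the dimension cannot be removed from their guarantee, although it can for the geometric median. For inputs with at most $N$ locations we obtain tight bounds in terms of $N$ as well. We also find the threshold for dimension-free sampling: with a solver of error $\eta<\sqrt2-1$, every ratio above $1+\sqrt{2\eta+\eta^2}$ is guaranteed by a sample of size independent of $d$, and guaranteeing any smaller ratio takes $\Omega(d)$ realizations.

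## 1 Introduction

Suppose that we have to place a transmitter for clients whose positions, and even whose presence, are only known through probability distributions. The required range is the distance to the farthest client, so we look for a position that minimizes the expectation of this distance. This is the probabilistic smallest enclosing ball problem.

A natural approach is to draw a few realizations of the input and to minimize the average cost over them. The sampled problem is deterministic, and the number of its terms does not depend on the number of input points. It generalizes the geometric median and is in general solved only approximately. One therefore wants a guarantee for *every* approximate solution of the sample, so that any solver can be plugged in. The first approximation scheme for the problem, due to Feldman, Munteanu and Sohler [7], rests on such a guarantee. In this paper we determine how far its sample size can be reduced.

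### 1.1 Related work

Approximation algorithms for clustering probabilistic points go back to Cormode and McGregor [6] and to Guha and Munagala [10]. The authors of [7] view the probabilistic smallest enclosing ball as a 1-median problem whose elements are point sets. They adapt an argument of Ackermann, Blömer and Sohler [1] to obtain the following sampling lemma [7, Lemma 9]. For fixed $\delta$ and a sample of size $O(d\varepsilon^{-2}\log\frac1\varepsilon)$, any $(1+\varepsilon\delta/40)$-approximation for the sample is a $(1+\varepsilon)$-approximation for the input, with probability at least $1-3\delta/4$.

Huang and Li [11] treated $k$ centers in fixed dimension. Krivošija and Munteanu [13] named the sampled problem the *set median* problem. Their stochastic subgradient algorithm uses a number of realizations independent of $d$, and Gelten et al. [9] recently handled $k$ centers in high dimension. These results analyze the output of a particular algorithm and leave open whether the sampling lemma needs the dimension.

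For the geometric median, where all sets are singletons, it does not. Woodruff and Yasuda [18] showed that $\tilde O(\varepsilon^{-2})$ uniform samples suffice. Carmel, Krauthgamer and Petruschka [4] obtained $O(\varepsilon^{-2}\log\frac1\varepsilon)$ with a stronger guarantee.

The work closest to ours in technique concerns general stochastic convex optimization. Shalev-Shwartz et al. [17] showed that exact empirical minimizers of strongly convex losses generalize in any dimension, whereas an optimization error $\eta$ can cause a loss of order $\sqrt\eta$. V. Feldman [8] proved that empirical minimizers of general convex losses can need $\Omega(d/\varepsilon)$ samples and that uniform convergence can need $\Omega(d/\varepsilon^2)$. See Burla and Livni [3] for recent developments. Our lower bounds build on his idea of taking random subsets of nearly orthogonal vectors.

Carmon, Livni and Yehudayoff [5] proved the upper bound $O(\varepsilon^{-2}+d\varepsilon^{-1}\log\frac1\varepsilon)$. It applies to our problem once the center is confined to a bounded region, and it is the best previous bound that we know for the sampling lemma. We borrow from them the use of non-negative Bregman divergences.

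### 1.2 Our contribution

We show that the optimal size in the sampling lemma of [7] is $\Theta(\varepsilon^{-2}+d/\sqrt\varepsilon)$ for small fixed $\delta$. This is one case of a trade-off between the sample size, the error of the solver, the dimension and the number of locations. We determine this trade-off up to constant factors in three parameter ranges (Theorem 3). The dimension disappears when the error of the solver is a small multiple of $\varepsilon^2$, and we locate this transition exactly (Theorem 5).

Our lower bounds use independent points, and our upper bounds allow arbitrary correlations. The lower bounds concern the guarantee for all approximate solutions and do not restrict specific algorithms such as [13]. The hard instances for the dimension term have exponentially many locations, and Theorem 3(b) shows that this is unavoidable.

## 2 Preliminaries

The input consists of independent random points. Each is either absent or takes one of finitely many locations in $\mathbb R^d$. Let $Q$ be the set of all locations, and let $R\subseteq Q$ be a random realization conditioned on being non-empty. Empty realizations cost nothing, so the conditioning only rescales the objective. We write $|\cdot|$ for the Euclidean norm and use natural logarithms.

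**Definition 1.** *Let $m(c,R)=\max_{q\in R}|c-q|$, $f(c)=\mathbf E[m(c,R)]$ and $\mathrm{OPT}=\min f$. A sample $S$ of size $s$ consists of independent copies $R_1,\dots,R_s$ of $R$. Its cost function is $f_S(c)=\frac1s\sum_k m(c,R_k)$.*

**Definition 2.** *A center $c$ is an $\eta$-solution of $S$ if $f_S(c)\le\min f_S+\eta\,\mathrm{OPT}$. The sample is $(\eta,\varepsilon)$-good if every $\eta$-solution satisfies*
$$f(c)\le(1+\eta+\varepsilon)\,\mathrm{OPT}.$$
*Let $s^*=s^*(d,N,\eta,\varepsilon,\delta)$ be the least number such that, for every input with $|Q|\le N$, a sample of any size $s\ge s^*$ is $(\eta,\varepsilon)$-good with probability at least $1-\delta$. We write $N=\infty$ if $Q$ may be any finite set.*

We write $A\lesssim B$ for $A\le CB$, where $C$ denotes an absolute constant that may change between occurrences. Besides the inequalities of Chernoff and Hoeffding, we use three known facts.

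**(F1) Bernstein's inequality for vectors** [16]. Let $\bar Y$ be the average of $s$ independent copies of a random vector $Y$ in a Euclidean space, with $|Y|\le B$ and $\mathbf E|Y|^2\le V$. For $\omega\ge1$, with probability at least $1-e^{-\omega}$,
$$|\bar Y-\mathbf EY|\lesssim\sqrt{V\omega/s}+B\omega/s.$$

**(F2) Reverse Chernoff bound** [12]. Let $\hat p$ be the average of $s$ independent Bernoulli variables of mean $p$. If $0<p,\xi\le\frac12$ and $\xi^2ps\ge3$, then each of the events $\hat p\le(1-\xi)p$ and $\hat p\ge(1+\xi)p$ has probability at least $\exp(-9\xi^2ps)$.

**(F3) Dual Sudakov inequality** [14, Section 3.3], in a special case. Let $\|w\|_*=\max_u|\langle u,w\rangle|$, where $u$ ranges over $M\ge2$ unit vectors. The Euclidean ball of radius $r$ can be covered by $\exp(C(r/\beta)^2\log M)$ balls of radius $\beta$ in the seminorm $\|\cdot\|_*$.

## 3 The results and intuition for the analysis

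Throughout the paper we put
$$\rho=\frac{\sqrt\eta}{\varepsilon},\qquad s_0=\frac{\log(1/\delta)}{\varepsilon^2},\qquad G=\min\left\{d,\ \sqrt{d\log N},\ \rho\log N\right\}.$$

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for $d\ge1$, $2\le N\le\infty$, $0<\varepsilon,\delta\le1/C_0$ and $0\le\eta\le1/C_0$, with absolute implied constants.*

*(a) If $\rho\le1/C_0$, then $s^*=\Theta(s_0)$.*

*(b) If $\rho\ge C_0$ and $\eta\le4\varepsilon$, then $s^*=\Theta(s_0+\rho G)$.*

*(c) If $\eta\ge4\varepsilon$ and $N=\infty$, then $s^*=\Theta(s_0+d\eta^{3/2}/\varepsilon^2)$.*

For the parameters of [7] this reads as follows.

**Corollary 4.** *Fix $\delta\le1/C_0$ and let $\varepsilon$ be small enough in terms of $\delta$. Consider the guarantee that, with probability at least $1-3\delta/4$, every $(1+\varepsilon\delta/40)$-approximate minimizer of $f_S$ is a $(1+\varepsilon)$-approximate minimizer of $f$. The least sample size from which on it holds for all inputs in $\mathbb R^d$ is*
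$$\Theta\left(\frac1{\varepsilon^2}+\frac d{\sqrt\varepsilon}\right),$$
*with constants depending only on $\delta$.*

The transition between (a) and (b) takes place on an explicit curve.

**Theorem 5.** *Fix $0\le\eta<\sqrt2-1$, $\varepsilon>0$ and $0<\delta\le\frac12$, and let $N=\infty$. If $\eta+\varepsilon>\sqrt{2\eta+\eta^2}$, then $s^*$ is bounded independently of $d$. If $\eta+\varepsilon<\sqrt{2\eta+\eta^2}$, then $s^*=\Omega(d)$.*

For the lower bounds, consider two antipodal points that are always present. Moving the center sideways by $r$ costs only about $r^2$, so a solver may move by $\sqrt\eta$. A further point in the opposite direction, present with probability $p$, then adds about $p\sqrt\eta$ to the true cost. This exceeds $\varepsilon$ when $p$ is a large multiple of $1/\rho$. There is room for $e^{\Omega(d)}$ such points, and it takes $\Omega(d/p)$ realizations to see them all. When few locations are allowed, we let several unseen points act together.

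For the upper bounds we have to show that a solver has no more freedom than this. The difficulty is that $f$ is not strongly convex, and approximate solutions can be far apart. We prove that they stay close to a chain of points that does not depend on the sample. It then suffices to control the sampling error along the chain and in a small ball around each of its points.

Section 4 presents the hard instances, and Section 5 develops the tools for the upper bounds. Section 6 proves Theorem 3 and Corollary 4. Section 7 proves Theorem 5 and extends the lower bound beyond random sampling. The constant $C_0$ is always assumed to be sufficiently large.

## 4 The lower bound constructions

In this section the parameters are in the ranges of Theorem 3. We begin with the standard coin argument, adjusted to Definition 2.

**Lemma 6.** $s^*=\Omega(s_0)$.

*Proof.* Take one point on a line. It lies at $1$ with probability $p=1/(2+\eta+2\varepsilon)$ and at $0$ otherwise. Then $\mathrm{OPT}=p$ and $f(1)=(1+\eta+2\varepsilon)p$. If location $1$ has sample frequency $\hat p\ge(1+\varepsilon)p$, then $1-2\hat p\le\eta p$, so the center $1$ is an $\eta$-solution. For $s=\lfloor s_0/(10p)\rfloor$ this has probability at least $\delta^{9/10}>\delta$ by (F2). □

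All other hard instances have a common form. Let $z$ be the last basis vector of $\mathbb R^d$ and let $u_1,\dots,u_M$ be unit vectors orthogonal to $z$. Given $0<r\le1$ and $0<\theta\le\frac12$, let $b$ be the positive solution of $b^2+2br\theta=1$. Note that $\frac12\le1-\theta\le b\le1$. The input consists of the points $\pm z$, which are always present, and the *spikes* $bu_i$, each present independently with probability $p$.

Every realization contains $\pm z$ and lies in the unit ball. Hence $\mathrm{OPT}=\min f_S=1$. Expanding the squared distances gives, for $v\perp z$,
$$m(-rv,R)^2=1+r^2|v|^2+2br\max\Big(\{0\}\cup\{\langle u_i,v\rangle-\theta:\text{spike $i$ is present}\}\Big).\tag{1}$$

**Lemma 7.** *Let $\rho\ge C_0$, $\eta\le4\varepsilon$ and $\Lambda:=\min\{d,\log N\}\ge1/\varepsilon$. For every $s\le\rho G/C$ there is an instance of the above form, with at most $N$ locations, whose sample fails to be $(\eta,\varepsilon)$-good with probability at least $0.9$.*

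*Proof.* Choose
$$M=\lceil e^{\Lambda/100}\rceil,\quad k=\left\lfloor\min\left\{\Big(\frac\rho{400}\Big)^2,\frac d\Lambda\right\}\right\rfloor,\quad r=\sqrt\eta,\quad\theta=\frac1{8\sqrt k},\quad p=\frac{200}{\rho\sqrt k}.$$
Then $M+2\le N$ and $kp\le\frac12$. Also $1\le k\le\Lambda$, because $\rho^2\le4/\varepsilon$. Since $\min\{\rho\Lambda,\sqrt{d\Lambda}\}=G$, we have $(\log M)/(4p)=\Omega(\rho G)$. So we may assume $s\le(\log M)/(4p)$.

Each spike is absent from the whole sample with probability $(1-p)^s\ge e^{-2ps}\ge M^{-1/2}$, independently of the others. As $\sqrt M\ge40k$, Chernoff's bound shows that at least $k$ spikes are unseen with probability at least $0.99$. Let $I$ consist of the first $k$ unseen indices.

Draw the $u_i$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}\times\{0\}$. They are independent of $I$. Put $w=\sum_{j\in I}u_j$. Given $u_i$, the quantity $\langle u_i,w\rangle-\mathbf 1[i\in I]$ is a sum of at most $k(d-1)$ independent symmetric terms $\pm1/(d-1)$. By Hoeffding's inequality,
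$$\big|\langle u_i,w\rangle-\mathbf 1[i\in I]\big|\le\tfrac14\quad\text{for all }i,$$
except with probability $2Me^{-(d-1)/(32k)}\le2Me^{-\Lambda/64}\le0.01$. By averaging, we can fix the vectors so that both events hold with probability at least $0.9$ over the sample.

Assume that they hold, and let $v=w/(2\sqrt k)$ and $c=-rv$. From $|w|^2\le5k/4$ we get $|v|\le1$. Moreover $\langle u_i,v\rangle\le\theta$ for $i\notin I$, and $\langle u_i,v\rangle\ge3\theta$ for $i\in I$. By (1) we have $f_S(c)\le\sqrt{1+\eta}$, so $c$ is an $\eta$-solution.

A fresh realization contains a spike from $I$ with probability at least $kp/2$. In that case (1) gives $m(c,R)\ge\sqrt{1+2r\theta}\ge1+r\theta/2$. Therefore
$$f(c)\ge1+\frac{kpr\theta}4=1+\frac{200}{32}\,\varepsilon>1+\eta+\varepsilon.\qquad\square$$

If the number of locations is unrestricted, single spikes suffice. Random sign vectors and Hoeffding's inequality provide $M=\lfloor e^{\theta^2(d-1)/4}\rfloor$ vectors with $\langle u_i,u_j\rangle\le\theta$ for $i\ne j$. We call the resulting input a *packing instance*. For $c_i=-ru_i$, equation (1) becomes
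$$m(c_i,R)=\begin{cases}b+r&\text{if spike $i$ is present,}\\ \sqrt{1+r^2}&\text{otherwise.}\end{cases}\tag{2}$$
For $\theta=\frac12$ the difference of these two values is
$$\gamma=\frac{br}{b+r+\sqrt{1+r^2}}\in[r/8,\,r].$$

**Lemma 8.** *If $\eta\ge4\varepsilon$, $N=\infty$ and $d\ge C$, then $s^*=\Omega(d\eta^{3/2}/\varepsilon^2)$.*

*Proof.* Take a packing instance with $\theta=\frac12$, $\sqrt{1+r^2}=1+\eta/2$ and $p=(\eta/2+2\varepsilon)/\gamma$. Then $r$, $\gamma$ and $p$ are $\Theta(\sqrt\eta)$, so $p\le\frac12$. By (2), $f(c_i)=1+\eta+2\varepsilon$ for all $i$.

The center $c_i$ is an $\eta$-solution if spike $i$ has sample frequency at most $(1-\xi)p$, where $\xi=2\varepsilon/(\gamma p)\le\frac12$. Let
$$s=\left\lfloor\frac{\log M}{18\xi^2p}\right\rfloor=\Theta\left(\frac{d\eta^{3/2}}{\varepsilon^2}\right).$$
By (F2), each of these $M$ independent events has probability at least $M^{-1/2}$. One of them occurs with probability at least $1-e^{-\sqrt M}>\delta$. □

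## 5 Matching the lower bounds

From now on $R$ may be any random non-empty subset of $Q$. If $\mathrm{OPT}=0$, then $R$ is a fixed singleton and every sample is good. Otherwise we translate and scale so that
$$f(0)=\mathrm{OPT}=1.$$
The triangle inequality gives $f(c)\ge|c|-1$. We put $L=\log(1/\delta)\ge1$ and $\sigma=\sqrt{L/s}$.

### 5.1 Localizing the solutions

We first represent subgradients of $f$ by directions from farthest points.

**Lemma 9.** *Let $a\in\mathbb R^d$ and $g\in\partial f(a)$. There is a random unit vector $U$, jointly distributed with $R$ and taking at most $|Q|+2$ values, such that $\mathbf EU=g$ and, for all $v\ne0$,*
$$m(a+v,R)\ge m(a,R)+\langle U,v\rangle+\frac{|v|^2-\langle U,v\rangle^2}{2(m(a,R)+|v|)}.\tag{3}$$

*Proof.* Write $m=m(a,R)$. By the sum rule, $g=\mathbf E[g_R]$ for subgradients $g_R$ of $m(\cdot,R)$ at $a$. Each $g_R$ is a convex combination of unit vectors $u$ with $a-mu\in R$. For $R=\{a\}$ two opposite vectors suffice. Given $R$, draw $U$ according to this combination.

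Then $m(a+v,R)\ge|mU+v|$. The numbers $|mU+v|\ge m+\langle U,v\rangle$ have sum at most $2(m+|v|)$, and their squares differ by $|v|^2-\langle U,v\rangle^2$. This gives (3). □

We call $U$ a *witness* for $g$ at $a$. In the analysis we attach a copy of $U$ to every $R_k$, using auxiliary randomness, and denote the average of these copies by $\bar U$.

**Lemma 10.** *If $s\ge CL$ and $\eta\le1$, then with probability at least $1-\delta/10$ every $\eta$-solution satisfies $|c|\le26$.*

*Proof.* By Markov's and Hoeffding's inequalities, with the stated probability at least three quarters of the sampled sets have $m(0,R_k)\le8$. For these sets $m(c,R_k)-m(0,R_k)\ge|c|-16$. For all others the difference is at least $-|c|$. Thus $f_S(c)-f_S(0)\ge|c|/2-12$ whenever $|c|\ge8$. □

The next lemma is the main geometric step.

**Lemma 11.** *Let $h=\sigma+\sqrt\eta$ be at most a small absolute constant. There are points $a_1,\dots,a_J$, which include $0$ and do not depend on $S$, with the following properties.*

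1. *$J\lesssim1/h$ and $|a_{j+1}-a_j|\lesssim h$.*
2. *$f(a_j)-1\lesssim h$, and some $g_j\in\partial f(a_j)$ has $|g_j|\lesssim h$.*
3. *With probability at least $1-\delta/2$, every $\eta$-solution is within distance $O(h)$ of some $a_j$.*

*Proof.* Let $\kappa=Kh$, where the absolute constant $K\ge1$ is chosen at the end. No other constant in this proof depends on $K$. Since $h$ is small, we may assume $\kappa\le\frac12$.

*Step 1: an axis.* Let $U$ be a witness for the subgradient $0$ at the origin, and let $W=\mathbf 1[m(0,R)\le8]$. The positive semidefinite matrix $\mathbf E[WUU^T]$ has trace $\mathbf EW\ge\frac78$. Let $z$ be a unit eigenvector for its largest eigenvalue, and write $v^\perp$ for the component of $v$ orthogonal to $z$. All other eigenvalues are at most half the trace, so
$$\mathbf E\big[W(|v|^2-\langle U,v\rangle^2)\big]\ge\tfrac7{16}|v^\perp|^2.$$
Apply (F1) to $U$, to $W$, and to $WUU^T$ with the Frobenius norm. With probability at least $1-\delta/10$, all three sample averages are within $O(\sigma)$ of their expectations. Then (3) gives, for $|v|\le30$,
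$$f(v)-1\ge|v^\perp|^2/C,\qquad f_S(v)-f_S(0)\ge|v^\perp|^2/C-C\sigma|v|.\tag{4}$$

*Step 2: the chain.* The function $\varphi(t)=\min\{f(c):\langle z,c\rangle=t\}$ is convex, minimal at $0$, and at least $|t|-1$. Let $t_+\ge0$ minimize $\varphi(t)-\kappa t$, and let $t_-\le0$ minimize $\varphi(t)+\kappa t$. Let $t_1<\dots<t_J$ consist of $t_-$, $t_+$ and the multiples of $\kappa$ between them. Choose $a_j$ to attain $\varphi(t_j)$, with $a_j=0$ if $t_j=0$.

If $\lambda\in\partial\varphi(t_j)$, then $\lambda z\in\partial f(a_j)$. Thus $-\kappa z\in\partial f(a_1)$ and $\kappa z\in\partial f(a_J)$. By monotonicity of $\partial\varphi$, every $a_j$ has a subgradient $g_j=\lambda_jz$ with $|\lambda_j|\le\kappa$. It follows that
$$|a_j|-1\le f(a_j)\le1+\kappa|a_j|.$$
Hence $|a_j|\le4$, $f(a_j)\le1+4\kappa\le3$ and $J\lesssim1/\kappa$. Together with (4) we also obtain
$$|a_j^\perp|^2\lesssim\kappa|a_j|,\qquad\text{and so}\qquad|a_j|\lesssim|t_j|+\kappa.\tag{5}$$

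*Step 3: the witnesses are nearly parallel to the axis.* Let $U_j$ be a witness for $g_j$ at $a_j$, and suppose $t_j\ne0$. Take expectations in (3) with $v=-a_j$ and use $f(0)\le f(a_j)$. This yields
$$\mathbf E\left[\frac{\sin^2\angle(U_j,a_j)}{m(a_j,R)+4}\right]\le\frac{2\kappa}{|a_j|}.$$
As $\mathbf E[m(a_j,R)+4]\le7$, the Cauchy–Schwarz inequality gives $\mathbf E[\sin\angle(U_j,a_j)]\lesssim\sqrt{\kappa/|a_j|}$. By (5), $\sin\angle(a_j,z)$ obeys the same bound. The sine of the angle is a metric on lines, so
$$\mathbf E|U_j^\perp|^2\le\mathbf E|U_j^\perp|\lesssim\sqrt{\kappa/|t_j|}.\tag{6}$$

Call $j$ *far* if $|t_j|\ge C_1\kappa$, where $C_1\ge1$ is large enough that (6) gives $\mathbf E|U_j^\perp|\le\frac1{32}$. Call an outcome *aligned* for $j$ if $|U_j^\perp|\le\frac14$ and $m(a_j,R)\le24$. For far $j$ this has probability at least $\frac34$. Suppose that $|v|\le30$ and $|v^\perp|\ge|\langle z,v\rangle|$. Then an aligned outcome has $\sin\angle(U_j,v)\ge\frac1{\sqrt2}-\frac14$, so the last term of (3) is at least $|v|^2/C$.

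Now let $i,j$ be consecutive indices and put $v=a_i-a_j$. If neither index is far, then $|v|\lesssim\kappa$ by (5). If $|v^\perp|<|\langle z,v\rangle|$, then $|v|\le\sqrt2\kappa$. Otherwise we may assume that $j$ is far, and
$$|v|^2/C-\kappa|v|\le f(a_i)-f(a_j)\le\kappa|v|.$$
Again $|v|\lesssim\kappa$. This completes properties 1 and 2.

*Step 4: the sample along the chain.* Each of the following statements holds with probability at least $1-\delta/10$.

- For all far $j$ we have $|\bar U_j^\perp|\lesssim\sigma$. To see this, note that $\mathbf EU_j^\perp=0$ and put $y_j=|t_j|/\kappa\le4\sqrt s$. Apply (F1) with $V\lesssim y_j^{-1/2}$, by (6), and $\omega=L+2\log y_j+C$. The resulting bound is $O(\sigma)$, and the union bound applies because $\sum_{j\text{ far}}y_j^{-2}=O(1)$.
- For all far $j$, at least half of the sampled outcomes are aligned. This fails with probability at most $Je^{-s/8}\lesssim\sqrt s\,e^{-s/8}$, where $s=L/\sigma^2$.
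- The averages of witnesses for $-\kappa z$ at $a_1$ and for $\kappa z$ at $a_J$ are within $O(\sigma)$ of their expectations.

We assume these three events, the event of Step 1 and the event of Lemma 10. Then (3) gives, for far $j$ and $v\perp z$ with $|v|\le30$,
$$f_S(a_j+v)-f_S(a_j)\ge|v|^2/C-C\sigma|v|.\tag{7}$$

*Step 5: locating a solution.* Let $c\ne0$ be an $\eta$-solution and put $t=\langle z,c\rangle$. By symmetry assume $t\ge0$. By (4) we have $|c^\perp|^2\lesssim\eta+\sigma|c|$. If $|c|>2t$, this implies $|c|\lesssim h$, and we are done. So assume $|c|\le2t$.

Let $j$ be the largest index with $t_j\le t$, and note that $t_j\ge0$. Put $\ell=t-t_j$ and $c'=(t_j/t)c$, so that $|c-c'|\le2\ell$. Convexity and (4) give
$$f_S(c')\le f_S(c)+\frac\ell t\big(f_S(0)-f_S(c)\big)\le\min f_S+\eta+C\sigma\ell.$$
If $j$ is far, then (7) with $v=c'-a_j$ yields $|v|^2\lesssim\eta+\sigma\ell+\sigma|v|$. If $j$ is not far, then both $c'$ and $a_j$ have norm $O(\kappa)$. In either case
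$$|c-a_j|\lesssim\kappa+\ell.$$

It remains to bound $\ell$. If $j<J$, then $\ell\le\kappa$. If $j=J$, the witness for $\kappa z$ gives
$$\kappa^2\ge\eta\ge f_S(c)-f_S(a_J)\ge\kappa\ell-C_2\sigma(\kappa+\ell)$$
for an absolute constant $C_2\ge1$. Choose $K=2C_2$. Then $C_2\sigma\le\kappa/2$, and so $\ell\le3\kappa$. □

### 5.2 The local sampling result

Fix a point $a$, a witness $U$ at $a$ and a radius $r\ge\varepsilon$. For $|v|\le r$ consider the Bregman divergence
$$D(v)=m(a+v,R)-m(a,R)-\langle U,v\rangle.$$
For every outcome, $D$ is convex, non-negative and $2$-Lipschitz, and $D(0)=0$. Let $\Delta(v)$ be its expectation and $\Delta_S(v)$ its sample average.

For an integer $l\ge0$, consider partitions of the ball $\{|v|\le r\}$ in which $|D(v)-D(v')|\le2^{-l}r$ holds for all outcomes whenever $v$ and $v'$ lie in the same part. Let $H_l$ be the logarithm of the least possible number of parts.

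**Lemma 12.** *We have $H_l\lesssim d(l+1)$. Moreover, for all integers $0\le l_0\le l$,*
$$H_l\lesssim4^{l_0}\log N+d(l-l_0).$$

*Proof.* The first bound follows from a Euclidean net.

For the second, put $\beta=2^{-l}r/4$. Group the centers $c=a+v$ by their nearest point $q_0\in Q\cup\{a\}$. Within a group write $w=c-q_0$, so that $|w|\le r$. Let $\|\cdot\|_*$ be the seminorm of (F3) defined by the values of $U$ and the directions of the non-zero vectors $q-q_0$, $q\in Q$. These are at most $2N+2$ unit vectors.

By (F3), the vectors $w$ are covered by $\exp(C4^{l_0}\log N)$ seminorm balls of radius $2^{-l_0}r/8$. Any seminorm ball in $\mathbb R^d$ is covered by $5^d$ balls of half its radius. Halving $l-l_0$ times gives parts of diameter at most $\beta$. Finally, split each part into $O(2^l)$ pieces on which $|w|$ varies by at most $\beta$. The total number of pieces obeys the claimed bound.

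Let $c,c'$ lie in the same piece and let $q\in Q$. By the choice of $q_0$ we have $|w|\le|c-q|$ and $|q-q_0|\le2|c-q|$, and likewise for $c'$. Hence
$$\big||c-q|^2-|c'-q|^2\big|\le\beta(|w|+|w'|)+2\beta|q-q_0|\le3\beta\big(|c-q|+|c'-q|\big).$$
So the distances to each location differ by at most $3\beta$. Since also $|\langle U,c-c'\rangle|\le\beta$, the values of $D$ differ by at most $4\beta$. □

**Lemma 13.** *Let $\mu>0$, $\omega\ge1$ and $G_r=\min\{d,\sqrt{d\log N},(r/\varepsilon)\log N\}$. With probability at least $1-e^{-\omega}$, every $v$ with $|v|\le r$ and $\Delta(v)\le\mu$ satisfies*
$$\Delta(v)-\Delta_S(v)\lesssim\varepsilon+\sqrt{\frac{\mu r(G_r+\omega)}s}+\frac{r(G_r+\omega)}s.$$

*Proof.* Let $l^*\ge0$ be minimal with $2^{-l^*}r\le\varepsilon$. We first claim that
$$\sum_{l=0}^{l^*}\sqrt{2^{-l}H_l}\lesssim\sqrt{G_r}.\tag{8}$$
The first part of Lemma 12 bounds the sum by $O(\sqrt d)$. The second part with $l_0=l$ bounds it by $O(\sqrt{2^{l^*}\log N})$, where $2^{l^*}\le2r/\varepsilon$. The middle term of $G_r$ matters only if $d\ge\log N$. In that case choose $l_1$ with $4^{l_1}\le d/\log N<4^{l_1+1}$ and use $l_0=\min\{l,l_1\}$. The sum is then
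$$O\big(\sqrt{2^{l_1}\log N}+\sqrt{2^{-l_1}d}\big)=O\big((d\log N)^{1/4}\big).$$
This proves (8).

For each $l\le l^*$, intersect an optimal partition with $\{\Delta\le\mu\}$ and pick a representative in every non-empty part. Let $v_l$ be the representative of $v$, and put $v_{-1}=0$. Then $|D(v)-D(v_{l^*})|\le\varepsilon$, and $D(v_{l^*})$ is the sum of the increments $Y_l=D(v_l)-D(v_{l-1})$.

We have $|Y_l|\le3\cdot2^{-l}r$. Since $D\ge0$, we also have $\mathbf E|Y_l|\le2\mu$, and so $\mathbf EY_l^2\le6\cdot2^{-l}r\mu$. There are at most $e^{2H_l}$ different increments at level $l$. Apply (F1) to each of them with parameter $\omega_l=\omega+l+1+2H_l$. With probability at least $1-e^{-\omega}$, all $v$ in question satisfy
$$\Delta(v)-\Delta_S(v)\lesssim\varepsilon+\sum_{l=0}^{l^*}\left(\sqrt{\frac{2^{-l}r\mu\,\omega_l}s}+\frac{2^{-l}r\,\omega_l}s\right).$$
The lemma follows from (8), which also implies $\sum_{l\le l^*}2^{-l}H_l\lesssim G_r$. □

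## 6 Proof of Theorem 3

*Proof of Theorem 3.* We start with the lower bounds. Lemma 6 gives the term $s_0$ in all cases. Lemma 7 gives the second term in (b) unless $\Lambda<1/\varepsilon$, and in that case $\rho G\le\rho^2\Lambda\le4/\varepsilon^2\lesssim s_0$. Lemma 8 gives the second term in (c) unless $d=O(1)$, and in that case the term is $O(s_0)$.

For the upper bounds assume $s\ge s_0$, so that $\sigma\le\varepsilon$, and take the points $a_j$ of Lemma 11. If $\eta\le\varepsilon^2$, then $h\le2\varepsilon$. Since $f$ is $1$-Lipschitz, with probability at least $1-\delta/2$ all $\eta$-solutions satisfy $f(c)\le1+O(\varepsilon)$.

Now let $\eta>\varepsilon^2$, and assume in addition that
$$s\ge\sqrt\eta\,(\eta+\varepsilon)\,G/\varepsilon^2.\tag{9}$$
We show that all $\eta$-solutions satisfy $f(c)\le1+\eta+O(\varepsilon)$ with probability at least $1-\delta$. Define
$$Z(c)=\big(f(c)-f(0)\big)-\big(f_S(c)-f_S(0)\big).$$
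An $\eta$-solution has $f(c)\le1+\eta+Z(c)$, so it suffices to prove $Z(c)\lesssim\varepsilon$.

We have $h=\Theta(\sqrt\eta)$. Let $r=Ch\ge\varepsilon$ be the distance bound of Lemma 11, so that $G_r\lesssim G$. Put $\omega=L+\log(10J)$. From $J\lesssim1/h$ we get $r\omega\lesssim L$. Let $U_j$ be a witness for $g_j$ at $a_j$. Besides the event of Lemma 11 we need three events, each of probability at least $1-\delta/10$.

First, $\max_j|Z(a_j)|\lesssim\sigma$. Indeed, $Z(a_j)-Z(a_1)$ is a sum of increments of $Z$ over dyadic intervals of indices, with at most one interval of each length. There are at most $y=J/2^i$ intervals of length $2^i$. The increment over such an interval is a centered average of independent variables of size $O(2^ih)=O(1/y)$. By (F1), it is $O(\sigma(1+\log y)/y)$ except with probability $\delta/(20y^2)$. Sum over the geometrically spaced values $y\ge1$, and recall that $Z$ vanishes at the chain point $0$.

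Second, (F1) and a union bound give, for all $j$,
$$r|\bar U_j-g_j|\lesssim r\sqrt{\omega/s}+r\omega/s\lesssim\sigma.$$

Third, we apply Lemma 13 at every $a_j$ with $\mu=C_4(\eta+\varepsilon)$, where $C_4\ge1$ is chosen below. By (9) and $r\omega\lesssim L$ we have $r(G_r+\omega)/s\lesssim\varepsilon^2/(\eta+\varepsilon)$. So at every $a_j$,
$$|v|\le r\ \text{ and }\ \Delta(v)\le\mu\quad\Longrightarrow\quad\Delta(v)-\Delta_S(v)\le C\sqrt{C_4}\,\varepsilon.\tag{10}$$

Write an $\eta$-solution as $c=a_j+v$ with $|v|\le r$. Then
$$\Delta_S(v)=f_S(c)-f_S(a_j)-\langle\bar U_j,v\rangle\le\eta+O(hr+\sigma)\le C_3(\eta+\varepsilon),$$
where $C_3$ does not depend on $C_4$. Suppose that $\Delta(v)>\mu$. Some $v'$ on the segment from $0$ to $v$ has $\Delta(v')=\mu$, and convexity gives $\Delta_S(v')\le\Delta_S(v)$. By (10),
$$C_4(\eta+\varepsilon)\le C_3(\eta+\varepsilon)+C\sqrt{C_4}\,\varepsilon,$$
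which is false for a large enough absolute constant $C_4$. Thus (10) applies to $v$, and
$$Z(c)=Z(a_j)+\langle g_j-\bar U_j,v\rangle+\Delta(v)-\Delta_S(v)\lesssim\varepsilon.$$

Finally we replace $\varepsilon$ by $\varepsilon/C$. The first case proves (a). Both cases together give
$$s^*\lesssim s_0+\sqrt\eta\,(\eta+\varepsilon)\,G/\varepsilon^2,$$
which proves (b) and (c). □

*Proof of Corollary 4.* By Markov's inequality, $\min f_S\le4\,\mathrm{OPT}/\delta$ with probability at least $1-\delta/4$. In that case every $(1+\varepsilon\delta/40)$-approximate minimizer of $f_S$ is an $(\varepsilon/10)$-solution. Theorem 3(b), with $(\varepsilon/10,\varepsilon/2,\delta/2)$ in place of $(\eta,\varepsilon,\delta)$, gives the upper bound.

For the lower bound, use Lemma 6 with $\eta=0$. If $d\ge1/\varepsilon$, also use Lemma 7 with $\eta=\varepsilon\delta/40$. Its instances have $\min f_S=\mathrm{OPT}$, so their $\eta$-solutions are $(1+\eta)$-approximate minimizers of $f_S$. If $d<1/\varepsilon$, the term $\varepsilon^{-2}$ dominates. □

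## 7 Extensions

### 7.1 The threshold for dimension-free sampling

The proof of Theorem 3 loses constant factors, so Theorem 5 needs a different argument. We combine steps towards farthest points, in the spirit of Bădoiu and Clarkson [2], with the perceptron analysis and sample compression [15]. We keep the normalization of Section 5.

**Lemma 14.** *Let $\tau>0$ and $\alpha:=1+\eta+\tau\le\sqrt2$. If $s\ge C(\tau^{-4}\log\frac1\tau+\tau^{-2}L)$, then with probability at least $1-\delta$ every $\eta$-solution satisfies $f(c)\le1+\sqrt{\alpha^2-1}$.*

*Proof.* For every point $a$ and set $R$, fix a unit vector $u(a,R)$ with $a-m(a,R)u(a,R)\in R$. Let $\beta=\tau/4$ and let $c$ be an $\eta$-solution. By Lemma 10 we may assume $|c|\le26$.

Start with $a=0$. While some $k$ satisfies $\langle u(a,R_k),c-a\rangle<-\beta$, replace $a$ by $a-\beta u(a,R_k)$. Each step decreases $|c-a|^2$ by more than $\beta^2$. So the process stops after at most $T=\lceil676/\beta^2\rceil$ steps, with $|c-a|\le26$ and $|a|\le52$. At that point, for all $k$,
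$$m(c,R_k)^2\ge m(a,R_k)^2+|c-a|^2-2\beta\,m(a,R_k).$$
Round $|c-a|$ up to a multiple $r\le27$ of $\beta$. Then
$$m(c,R_k)\ge\sqrt{m(a,R_k)^2+r^2}-3\beta.\tag{11}$$

The variable $Y_{a,r}(R)=\sqrt{m(a,R)^2+r^2}-m(0,R)$ has absolute value at most $|a|+r\le79$. The point $a$ is determined by a sequence of at most $T$ sampled sets, and there are at most $(s+1)^T$ sequences of indices. Fix such a sequence and condition on the sets that it uses. The remaining sets are still independent copies of $R$.

Apply (F1) to these sets whenever the resulting point has $|a|\le52$, and take a union bound over all sequences and all $r$. With probability at least $1-\delta/2$, every such $Y_{a,r}$ has a sample average within
$$O\Big(\sqrt{(T\log(s+1)+L)/s}+T/s\Big)\le\beta$$
of its expectation over a fresh $R$. Now (11) and Jensen's inequality give
$$\eta\ge f_S(c)-f_S(0)\ge\mathbf E\Big[\sqrt{m(a,R)^2+r^2}\Big]-1-4\beta\ge\sqrt{f(a)^2+r^2}-1-\tau.$$
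With $y=f(a)\in[1,\alpha]$ we obtain $f(c)\le y+r\le y+\sqrt{\alpha^2-y^2}$. The last expression decreases for $y\ge\alpha/\sqrt2$, so it is largest at $y=1$. □

*Proof of Theorem 5.* Put $r=\sqrt{2\eta+\eta^2}<1$. If $\eta+\varepsilon>r$, apply Lemma 14 with a small enough $\tau=\tau(\eta,\varepsilon)$, after decreasing $\delta$ if necessary.

If $\eta+\varepsilon<r$, choose $0<\theta\le\frac12$ with $(1-\theta)(1-\theta+r)>1+\eta+\varepsilon$. Take the packing instance with these $r,\theta$ and with $p=1-\theta$. By (2), every $c_i$ has $f(c_i)\ge p(b+r)>1+\eta+\varepsilon$.

Each spike is unseen with probability $\theta^s$, independently of the others. For $s\le\log(M/3)/\log(1/\theta)=\Omega(d)$, some spike $i$ is unseen with probability at least $1-e^{-3}$. Then $f_S(c_i)=\sqrt{1+r^2}=1+\eta$, so $c_i$ is an $\eta$-solution. □

### 7.2 Beyond random sampling

In the set median problem [13] a family of sets is given explicitly, and the cost of $c$ is the average of $m(c,R)$ over the family. One might hope to beat random sampling by choosing and weighting a subfamily with care. The dimension term remains even then.

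**Proposition 15.** *Let $\eta\le\varepsilon\le1/C_0$, $\rho\ge C_0$ and $d\ge C\log(1/\varepsilon)$. There is a finite family $\mathcal F$ of point sets in $\mathbb R^d$, with repetitions allowed, that has the following property. Every non-empty, positively weighted subfamily of at most $\rho d/C$ sets has a $(1+\eta)$-approximate set median that is not $(1+\eta+\varepsilon)$-approximate for $\mathcal F$.*

*Proof.* Take the packing instance with $\theta=\frac12$, $r=\sqrt\eta$ and $p=48/\rho$, so that $\gamma p\ge6\varepsilon$. Let $\mathcal F$ consist of $T=\lceil16(\log M)/p\rceil$ independent realizations. By Chernoff's bound, except with probability $1/M$, every spike occurs in at least $pT/2$ of them. Then every $c_i$ has cost at least $1+3\varepsilon$ for $\mathcal F$, while the optimum is $1$.

A fixed subfamily of at most $(\log M)/(4p)=\Omega(\rho d)$ sets contains all spikes with probability at most $e^{-\sqrt M}$. The assumption on $d$ gives $2^Te^{-\sqrt M}\le\frac14$. So we can choose $\mathcal F$ such that, in addition, every subfamily of this size misses some spike $i$. After normalizing the weights, the subfamily has optimum $1$ and assigns cost $\sqrt{1+\eta}$ to $c_i$. □

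## 8 Conclusion

For a small fixed failure probability, the sample size in the sampling lemma of [7] can be reduced to $O(\varepsilon^{-2}+d/\sqrt\varepsilon)$ and no further. The dimension term comes from the interplay of large realizations and an inexact solver. It vanishes when the solver's error is a small multiple of $\varepsilon^2$, and Theorem 5 gives the exact threshold for $\eta<\sqrt2-1$.

Our bounds do not determine the sample size in the window $1/C_0<\rho<C_0$ around that threshold, nor its dependence on $N$ when $\eta>4\varepsilon$.
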